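# Sharp Adaptive Thresholding for $\int (D^l f)^2$ Without Periodicity

Claude

*Autonomous unpublished manuscript*

*Abstract:* The integrated squared $l$th derivative of a non-periodic function is estimated in white noise of level $\epsilon$, over Sobolev balls of unknown smoothness $\sigma$ and unknown radius. We consider estimators with nearly parametric risk at every polynomial, a property forced by rate adaptivity over all $\sigma$. For each real $\sigma\ge\sigma_l$, where $\sigma_l$ is an explicit number in $(l+\frac12,l+1)$, we find the least asymptotic maximum risk of such estimators, including its constant. Its order is $(\epsilon^2\log\epsilon^{-1})^{1-(2l-1)/(2\sigma)}$. One thresholding estimator attains it for all these $\sigma$ and all radii, and has the optimal adaptive rate for $l<\sigma<\sigma_l$. The constant involves Kalyabin's sharp inequality on the half-line, which we extend to fractional order.

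*Key words and phrases:* Adaptive estimation, boundary effect, exact constant, quadratic functional, weighted $\chi^2$, Wiener–Hopf factorization.

## 1. Introduction

Let $dY_t=f(t)\,dt+\epsilon\,dW_t$ be observed on $[0,1]$, with $\epsilon$ known, and let the target be $Qf=\int_0^1(D^lf)^2$ for a fixed integer $l\ge1$. Put
$$L=\log\epsilon^{-1},\qquad r=\frac{8(\sigma-l)}{4\sigma+1},\qquad b=b(\sigma)=1-\frac{2l-1}{2\sigma}.$$

For periodic $f$, the functional is diagonal in the Fourier basis, and Johnstone (2001) estimated it by thresholding weighted $\chi^2$ statistics on dyadic blocks. If $f$ has $\sigma$ mean-square derivatives, his estimator is efficient for $\sigma>2l+\frac14$ and has mean squared error $O((\epsilon^2\sqrt L)^r)$ for $l<\sigma\le2l+\frac14$. His Remark 1 suggests that periodicity could be removed by passing to wavelets, the off-diagonal terms being a technical matter. This note determines how much can be achieved once periodicity is removed.

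The off-diagonal terms turn out to govern the answer. Write $\partial_nf=((-1)^nD^nf(0),D^nf(1))\in\mathbb R^2$. Integration by parts gives
$$Q(f+h)-Qf=2\,\partial_lf\cdot\partial_{l-1}h-2\int_0^1D^{l+1}f\,D^{l-1}h+Qh.\tag{1.1}$$
The first term on the right couples a smooth function $f$ to a thin boundary layer $h$, and is responsible for the exponent $b$. For $\sigma>l$, we have $b\le r$ exactly when
$$\sigma\ge\sigma_l=\frac{4l+3+\sqrt{(4l+1)^2+16}}{8}\in(l+\tfrac12,\,l+1).$$

Let $|D|^\sigma$ be the Fourier multiplier $|\omega|^\sigma$ on the line, and let $\|\cdot\|$ denote an $L^2$ norm. Define
$$\|f\|_\sigma^2=\int_0^1f^2+\inf\big\{\||D|^\sigma H\|^2:\ H\in H^\sigma(\mathbb R),\ H=f\text{ on }[0,1]\big\},\tag{1.2}$$
and $\mathcal F^\sigma(B)=\{f:\|f\|_\sigma\le B\}$. This is an equivalent norm on $H^\sigma[0,1]$. For integer $\sigma$, (1.2) is exactly $\int_0^1f^2+(D^\sigma f)^2$ (see the Appendix).

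Consider the estimators whose mean squared error at each polynomial is $O(\epsilon^{2-\eta})$ for every $\eta>0$. Theorem 4.1 shows that, for $\sigma\ge\sigma_l$, their least maximum risk over $\mathcal F^\sigma(B)$ is asymptotic to
$$\frac{4A^2G^2B^{4-2b}}{b^b(2-b)^{2-b}}\,\big(4(1-b)\epsilon^2L\big)^b,$$
where
$$A^2=\frac{1}{\sin\frac{(2l-1)\pi}{2\sigma}}\prod_{j=1}^{l-1}\cot^2\frac{j\pi}{2\sigma},\qquad G=\sup_{\|f\|_\sigma\le1}|\partial_lf|.\tag{1.3}$$
The bound is attained without knowledge of $\sigma$ or $B$. The theorem also gives the exact constant when less accuracy is demanded at polynomials.

Section 2 proves the boundary inequality behind the constant. Section 3 constructs the estimator and bounds its stochastic terms. Section 4 discusses earlier work and proves the upper and lower bounds. Throughout, $k=l-1$.

## 2. A Boundary Inequality

Let $I(h)=[0,h]\cup[1-h,1]$, and write $\|g\|_{I(h)}$ for the $L^2$ norm on this set. The main tool says that the two factors in $\partial_lf\cdot\partial_kh$ must share a single Sobolev budget.

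**Theorem 2.1.** *Let $\sigma>l$ and $\eta>0$. There are $a>0$ and linear maps $U_\lambda:H^\sigma[0,1]\to\mathbb R^2$, $\lambda\ge2a$, of norm at most $\sqrt2$, such that*
$$|\partial_kg|\le(A+\eta)\lambda^{-\sigma b}\big(\lambda^{2\sigma}\|g\|^2_{I(a/\lambda)}+|U_\lambda g|^2\big)^{1/2}.\tag{2.1}$$
*For each $\eta'>0$ there is a constant $c$, free of $\lambda$ and $g$, with*
$$|U_\lambda g|\le\eta'\|g\|_\sigma+c\lambda^{-1}\|g\|_{\sigma+1}.\tag{2.2}$$
*If $\sigma>l+\frac12$, then, uniformly in $g$ as $\lambda\to\infty$,*
$$G^{-2}|\partial_lg|^2+|U_\lambda g|^2\le(1+o(1))\|g\|_\sigma^2.\tag{2.3}$$

The proof rests on an extremal problem on the half-line.

**Proposition 2.2.** *For real $\sigma>k+\frac12$, the constant $A$ of (1.3) satisfies*
$$A=\sup\Big\{|D^kH(0)|:\ H\in H^\sigma(\mathbb R),\ \int_0^\infty H^2+\||D|^\sigma H\|^2\le1\Big\}.\tag{2.4}$$
*For each $\eta>0$ there are $a<\infty$, $\kappa\in L^2[0,a]$ and $w\in L^2(\mathbb R)$ with $\|\kappa\|^2+\|w\|^2\le(A+\eta)^2$ and*
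$$(-1)^kD^kH(0)=\langle\kappa,H\rangle+\langle w,|D|^\sigma H\rangle,\qquad H\in H^\sigma(\mathbb R).\tag{2.5}$$

For integer $\sigma$, (2.4) is due to Kalyabin (2004). For $k=0$, it is a case of the filtering formula of Yovits and Jackson (1955).

**Proof of Theorem 2.1.** Take $a,\kappa,w$ from Proposition 2.2; necessarily $w\neq0$. Put $w^0_\lambda(x)=\lambda^{1/2}w(\lambda x)/\|w\|$ and $w_\lambda^1(x)=w^0_\lambda(1-x)$. For an extension $H$ of $g$, define
$$U_\lambda g=\big(\langle w^0_\lambda,|D|^\sigma H\rangle,\ \langle w^1_\lambda,|D|^\sigma H\rangle\big).$$
Apply (2.5) to $H(x/\lambda)$. Since $\sigma b=\sigma-k-\frac12$,
$$(-1)^kD^kg(0)=\lambda^{-\sigma b}\big\{\lambda^\sigma\langle\lambda^{1/2}\kappa(\lambda\,\cdot),g\rangle+\|w\|\langle w_\lambda^0,|D|^\sigma H\rangle\big\}.$$
Reflection gives the corresponding identity at $1$. Hence $U_\lambda g$ does not depend on the extension, and Cauchy–Schwarz gives both (2.1) and the norm bound.

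For (2.2), split the spectrum of $w$ near zero to write $w/\|w\|=w_1+|D|w_2$, with $w_2\in L^2$ and $\|w_1\|$ as small as we please. Each coordinate of $U_\lambda g$ is then at most
$$\|w_1\|\,\||D|^\sigma H\|+\lambda^{-1}\|w_2\|\,\||D|^{\sigma+1}H\|$$
in absolute value. Now obtain $H$ from an extension operator bounded on all Sobolev spaces of nonnegative order (Stein (1970, Ch. VI), and interpolation).

For (2.3), associate with $H$ the vector $x(H)=(H|_{[0,1]},|D|^\sigma H)$ in $L^2[0,1]\oplus L^2(\mathbb R)$. By the definition of $G$, there is a linear contraction $\Gamma$ from this space to $\mathbb R^2$ with $\Gamma x(H)=G^{-1}\partial_lH$. The unit vectors $w^0_\lambda,w^1_\lambda$ tend weakly to zero, and their inner product tends to zero. So the $4\times4$ Gram matrix of the coordinates of $(\Gamma,U_\lambda)$ tends to $\operatorname{diag}(\Gamma\Gamma^*,I)$, which has norm one. Taking the infimum over $H$ gives (2.3). ∎

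### 2.1. The half-line constant

We use the Wiener–Hopf method. Let $\mathcal H^2$ be the Hardy space of $\operatorname{Re}z>0$, that is, the space of Laplace transforms $\tilde\kappa$ of functions $\kappa\in L^2(0,\infty)$. The following facts are classical (Garnett (1981), Lax (1959)).

(a) The product of two $\mathcal H^2$ functions integrates to zero over the imaginary axis.

(b) An $\mathcal H^2$ function times an outer function is in $\mathcal H^2$ if its boundary values are square integrable.

(c) Analytic functions with positive real part are outer, as are products and quotients of outer functions.

(d) If $F\in\mathcal H^2$ is outer, the functions $e^{-tz}F$, $t\ge0$, span a dense subspace of $\mathcal H^2$.

Set $\vartheta=\pi/(2\sigma)$ and $N=2k+1$, so that $N\vartheta<\pi$. Define
$$\Phi(z)=\exp\Big\{\frac z\pi\int_0^\infty\frac{\log(1+t^{-2\sigma})}{z^2+t^2}\,dt\Big\}.$$
This function is outer, $|\Phi|\ge1$, and $|\Phi(i\omega)|^2=1+|\omega|^{-2\sigma}$.

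**Lemma 2.3.** *Uniformly as $z\to\infty$ in $\operatorname{Re}z\ge0$,*
$$\Phi(z)^{\pm1}=\sum_{n=0}^N(\pm1)^nc_nz^{-n}+o(|z|^{-N}),$$
*where $c_0=1$ and $c_n\sin n\vartheta=c_{n-1}\cos(n-1)\vartheta$. Moreover,*
$$\sum_{n=0}^k(-1)^{k-n}c_nc_{N-n}=A^2.\tag{2.6}$$

**Proof.** By symmetry take $\operatorname{Im}z\ge0$. Rotate the path of integration to $\arg t=\vartheta/2$. No singularity is crossed, and on the new path $|z^2+t^2|$ is at least a constant multiple of $|z|^2+|t|^2$. In particular, $\Phi$ is continuous up to the axis, except at $0$.

Expand $z/(z^2+t^2)$ to $k+1$ terms and apply dominated convergence to the remainder. Since $\int_0^\infty t^{n-1}\log(1+t^{-2\sigma})\,dt=\pi/(n\sin n\vartheta)$ for $0<n<2\sigma$, we obtain $\log\Phi(z)=\ell(1/z)+o(|z|^{-N})$, where
$$\ell(x)=\sum_{p=0}^k\frac{(-1)^px^{2p+1}}{(2p+1)\sin(2p+1)\vartheta}.$$
As $\ell$ is odd, both expansions hold, with $c_n$ the Taylor coefficients of $C=e^\ell$. Up to order $x^N$, we have $\ell(e^{i\vartheta}x)-\ell(e^{-i\vartheta}x)=2i\arctan x$, and hence
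$$(1-ix)\,C(e^{i\vartheta}x)=(1+ix)\,C(e^{-i\vartheta}x).$$
Comparing coefficients gives the recursion.

Put $e_0=0$ and $e_{n+1}=c_n\cos n\vartheta$, so that also $e_n=c_n\sin n\vartheta$ for $n\le N$. The addition formula gives
$$c_nc_{N-n}\sin N\vartheta=e_ne_{N-n+1}+e_{n+1}e_{N-n}.$$
The sum in (2.6) therefore telescopes to $e_{k+1}^2/\sin N\vartheta$. Finally, $e_{k+1}=\prod_{j=1}^k\cot j\vartheta$. ∎

**Proof of Proposition 2.2.** By Hilbert space duality, the square of the supremum in (2.4) is the minimum of $\|\kappa\|^2+\|w\|^2$ over all representations (2.5) with $\kappa\in L^2(0,\infty)$. After Fourier transformation, this is the minimum of
$$\mathcal J(\kappa)=\frac1{2\pi}\int\big\{|\tilde\kappa(z)|^2+|\tilde\kappa(z)-z^k|^2|\omega|^{-2\sigma}\big\}\,d\omega,\qquad z=i\omega.$$

Let $P(z)=\sum_{n=0}^kc_nz^{k-n}$. By Lemma 2.3, both
$$\tilde\kappa_*(z)=z^k-P(z)/\Phi(z)\qquad\text{and}\qquad F(z)=(-z)^k/\Phi(z)-P(-z)$$
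are bounded and $O(1/|z|)$, so they lie in $\mathcal H^2$. Also $\mathcal J(\kappa_*)<\infty$.

Suppose that $\mathcal J(\kappa_*+\varphi)<\infty$. Then $\tilde\varphi\Phi\in\mathcal H^2$ by (b). The cross term in the expansion of $\mathcal J(\kappa_*+\varphi)$ is $\pi^{-1}\operatorname{Re}\int\tilde\varphi\,\Phi F\,d\omega$, which vanishes by (a). Thus
$$\mathcal J(\kappa_*+\varphi)=\mathcal J(\kappa_*)+\frac1{2\pi}\int|\tilde\varphi\Phi|^2d\omega,\tag{2.7}$$
and $\kappa_*$ is the minimizer.

The integrand of $\mathcal J(\kappa_*)$ is $\operatorname{Re}\Psi(i\omega)$, where
$$\Psi(z)=(-z^2)^k+P(z)P(-z)-2(-z)^kP(z)/\Phi(z).$$
Lemma 2.3 gives $\Psi(z)=p(z)+2A^2/z+o(1/|z|)$ for a real polynomial $p$. The integrand tends to zero at infinity, so $p$ is odd. Cauchy's theorem for $\Psi-p$ on a large half-disc now gives $\int\operatorname{Re}\Psi(i\omega)\,d\omega=2\pi A^2$. This proves (2.4).

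It remains to obtain compact support. Choose a compactly supported $\kappa_0$ whose transform agrees with $z^k$ at $0$ through order $\lceil\sigma\rceil$. Then $\mathcal J(\kappa_0)<\infty$. For an integer $n\ge\sigma+1$, the function $(1-e^{-z})^n/z$ is the transform of a compactly supported step function $\varphi_0$. By (b) and (c), $\tilde\varphi_0\Phi$ is an outer function in $\mathcal H^2$. By (d) and (2.7), adding a suitable finite combination of right translates of $\varphi_0$ to $\kappa_0$ brings $\mathcal J$ arbitrarily close to $A^2$. ∎

## 3. Dyadic Blocks and Chi-square Bounds

Regard $[0,1]$ as an arc of the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix a linear extension operator $X$ that is bounded from $H^\sigma[0,1]$ to $H^\sigma(\mathbb T)$ for every $\sigma\ge0$; Stein's operator followed by a cutoff will do. Let $\gamma$ be its norm for $\sigma=0$. Let $S_j$ be the projection on trigonometric polynomials of degree at most $2^j$, a space of dimension $d_j=2^{j+1}+1$. Define
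$$f_j=S_jXf,\qquad f_{-1}=0,\qquad h_j=f_j-f_{j-1},\qquad g_j=f-f_j.$$

For $\phi$ in the real orthonormal Fourier basis, estimate $\langle Xf,\phi\rangle$ by $\int X^*\phi\,dY$. These estimates are unbiased and Gaussian, with a known covariance matrix of norm at most $\gamma^2\epsilon^2$. They define $\hat f_j$ and $\hat h_j$.

Write $s=\sigma-l>0$ and $s'=\min(s,1)$, and note that $\sigma b=s+\frac12$. All bounds below are uniform over $f\in\mathcal F^\sigma(B)$ and hold for small $\epsilon$. The letter $c$ denotes constants free of $f$, $j$ and $\epsilon$, and $\|\xi\|_{L_p}=(E|\xi|^p)^{1/p}$. Parseval's identity and Cauchy–Schwarz give
$$\|g_j\|+\|h_j\|\le c2^{-j\sigma},\quad\|f_j\|_\sigma\le c,\quad\|f_j\|_{\sigma+1}\le c2^j,\quad\|D^{l+1}f_j\|\le c2^{j(1-s')},\tag{3.1}$$
$$|\partial_kg_j|+|\partial_kh_j|\le c2^{-j\sigma b},\qquad
\begin{cases}|\partial_lf_j|\le c\sqrt{j+1}\,2^{j(1/2-s)},&s\le\frac12,\\ |\partial_lg_j|\le c2^{-j(s-1/2)},&s>\frac12.\end{cases}\tag{3.2}$$

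Applying (1.1) to each increment $Qf_j-Qf_{j-1}$ yields
$$Qf=\sum_{j\ge0}\rho_j+V,\qquad V=\lim_jV_j,$$
where
$$\rho_j=Qh_j-2\int_0^1D^{l+1}f_{j-1}\,D^kh_j,\qquad V_j=2\sum_{i=1}^j\partial_lf_{i-1}\cdot\partial_kh_i.$$
Here $|\rho_j|\le c2^{-j(s+s')}$, and both series converge absolutely.

Set $j_1=\lceil\log_2\epsilon^{-1}\rceil$. The level $j_0=\lceil\sigma^{-1}\log_2\epsilon^{-1}\rceil$ is used only in proofs.

### 3.1. Interior terms

Write $\rho_j=\theta'M_j\theta$, where $\theta$ holds the $d_j$ Fourier coefficients of $f_j$ and $M_j$ is symmetric. Let $R_j=\hat\theta'M_j\hat\theta-\operatorname{tr}(M_j\operatorname{Cov}\hat\theta)$. With $x=8lL$, put
$$t_j'=8\gamma^2\epsilon^22^{2lj}(\sqrt{d_jx}+x),\qquad t_j''=\epsilon L2^{j(l-1)},\qquad t_j=2t_j'+t_j'',$$
and $\hat\rho_j=\operatorname{sgn}(R_j)(|R_j|-t_j)_+$.

**Proposition 3.1.** *For $\sigma>l$, with $r'=4(s+s')/(4\sigma+1)$,*
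$$\Big\|\sum_{j\le j_1}\hat\rho_j-\sum_{j\ge0}\rho_j\Big\|_{L_2}\le c(\epsilon^2\sqrt L)^{r'/2}.$$

**Proof.** Bernstein's inequality for trigonometric polynomials gives $\|M_j\|\le2^{2lj+1}$. Polarization and (3.1) give $|M_j\theta|\le c2^{j(l-s')}$. Hence $R_j=\rho_j+u_j+\xi_j$, where $u_j$ is centered Gaussian with $\|u_j\|_{L_2}\le c\epsilon2^{j(l-s')}$, and $\xi_j$ is a centered $\chi^2$ sum with $d_j$ signed weights of modulus at most $\gamma^2\epsilon^22^{2lj+1}$.

Lemma 1 of Laurent and Massart (2000) implies that, for $\alpha_i\ge0$ and independent standard normal $z_i$,
$$P\Big(\Big|\sum\alpha_i(z_i^2-1)\Big|>2|\alpha|_2\sqrt x+2|\alpha|_\infty x\Big)\le2e^{-x}.$$
Applying this to the weights of each sign gives $P(|\xi_j|>t_j')\le4e^{-x}$. For $j\le j_1$, it follows that
$$\|(|\xi_j|-t_j')_+\|_{L_2}\le c\|\xi_j\|_{L_4}e^{-x/4}\le c\epsilon^{3/2}.$$
The sum of these terms is negligible, since $r'<1$.

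Soft thresholding satisfies
$$|\hat\rho_j-\rho_j|\le\min(|\rho_j|,2t_j)+(|\xi_j|-t_j')_++(|u_j|-t_j'-t_j'')_+.$$
Choose $j_2$ with $2^{-j_2(2\sigma+1/2)}\asymp\epsilon^2\sqrt L$, so that $j_2\le j_0\le j_1$. Then
$$\sum_{j\le j_2}t_j'+\sum_{j>j_2}|\rho_j|\le c2^{-j_2(s+s')}\le c(\epsilon^2\sqrt L)^{r'/2},$$
$$\sum_{j\le j_2}\big(t_j''+\|u_j\|_{L_2}\big)\le cL^2\epsilon2^{j_0(l-s')}\le cL^2\epsilon^{(s+s')/\sigma}=o(\epsilon^{r'}).$$

Finally, let $j_2<j\le j_1$. If $s\ge1$, then $\|u_j\|_{L_2}/t_j''\le c/L$. If $s<1$, then $\|u_j\|_{L_2}/t_j'\le c\epsilon^{-1}2^{-j(\sigma+1/2)}\le c/L$. In both cases $\|(|u_j|-t_j'-t_j'')_+\|_{L_2}$ is smaller than every power of $\epsilon$. ∎

### 3.2. Boundary terms

Let $\hat V_j$ be $V_j$ computed from $\hat f_{i-1}$ and $\hat h_i$. We choose $j$ by a rule of the type introduced by Lepski (1990), applied to the residuals near the endpoints.

Set $m=\lceil\sqrt{\log L}\rceil$ and $n=\lfloor\sqrt L/2\rfloor$. Divide $I(2^{-i})$ into $2n$ equal intervals, and let $\Pi_i$ be the orthogonal projection on the span of their indicators. Binning loses little: for $\sigma>1$ and large $n$, the Appendix shows that
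$$\|g\|_{I(2^{-i})}\le(1+c/n)\|\Pi_ig\|+cn^{-1}2^{-i\sigma}\|g\|_\sigma.\tag{3.3}$$

Write $\Pi_iY=\sum_\varphi\varphi\int\varphi\,dY$, summed over the normalized indicators. For $m\le j\le i\le j_1$, define
$$T_{ji}=\frac{\|\Pi_iY-\Pi_i\hat f_j\|}{\epsilon(1+\gamma2^{(j-i)/2})}.$$
Thus $T_{ji}^2$ is a weighted non-central $\chi^2$ statistic. Given $\beta\in(0,1]$, put
$$v_j=\epsilon2^{(l-1/2)j}+\epsilon^22^{2lj},\qquad\tau_j=2\sqrt{\log_+(v_j/\epsilon^\beta)}+3L^{1/4}.$$
Call level $j$ *active* if $T_{ji}>\tau_j$ for some $i$. Let $\hat\jmath$ be one more than the largest active level, or $m$ if there is none. Define
$$\hat V=\frac1m\sum_{j=\hat\jmath}^{\hat\jmath+m-1}\hat V_j,\qquad\bar V=\frac1m\sum_{j=\hat\jmath}^{\hat\jmath+m-1}V_j.$$
Theorem 2.1 will give a sharp bias bound at all but a bounded number of these levels. Averaging makes the exceptions negligible.

Let $\zeta_{ji}$ be $T_{ji}$ with the mean $\Pi_ig_j$ subtracted inside the norm, and let $\zeta=\max\zeta_{ji}$. If $\varphi$ is supported on $I(2^{-i})$, then
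$$\|S_j\varphi\|^2\le\frac{d_j}{2\pi}\Big(\int|\varphi|\Big)^2\le2^{j-i}\|\varphi\|^2.$$
The noise in direction $\varphi$ is $\epsilon\int(\varphi-X^*S_j\varphi)\,dW$. So $\zeta_{ji}$ is the length of a centered Gaussian vector of dimension $2n\le\sqrt L$, with covariance at most $I$. Gaussian concentration and a union bound give
$$P(\zeta_{ji}>L^{1/4}+y)\le e^{-y^2/2}\quad(y\ge0),\qquad\|\zeta\|_{L_2}\le cL^{1/4}.\tag{3.4}$$

**Proposition 3.2.** *Let $\sigma>l$. Put $\Lambda=1$ if $s>\frac12$, and $\Lambda=\sqrt L$ otherwise. Then*
$$\|\hat V-\bar V\|_{L_2}\le c\Lambda2^{2lm}(\epsilon^b+\epsilon^{2s/\sigma})+o(\epsilon^\beta).$$

**Proof.** Let $N_j$ be the sum of the absolute errors of the $j$ summands of $\hat V_j$. It increases with $j$. The errors in $\partial_l\hat f_{i-1}$ and $\partial_k\hat h_i$ are Gaussian, with standard deviations at most $c\epsilon2^{i(l+1/2)}$ and $c\epsilon2^{i(l-1/2)}$. Together with (3.2), this gives
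$$\|N_j\|_{L_p}\le cp\Lambda v_j,\qquad p\ge2,\quad j_0\le j\le2j_1.\tag{3.5}$$
For $s\le\frac12$, we used here that $\epsilon2^{j(l-s)}\le\epsilon^22^{2lj}$ when $j\ge j_0$.

For $j\ge j_0$ we have $\|g_j\|\le c\epsilon\le\epsilon L^{1/4}$. By (3.4), level $j$ is then active with probability at most
$$\pi_j=j_1\epsilon^{2\beta}v_j^{-2}e^{-\sqrt L/2}.$$
Since $\pi_j^{-1/L}\le c$, Hölder's inequality gives
$$\begin{aligned}E(\hat V-\bar V)^2&\le EN_{j_0+m}^2+\sum_{j=j_0}^{j_1}\|N_{j+m}\|_{L_{2L}}^2\,\pi_j^{1-1/L}\\&\le c\Lambda^22^{4lm}v_{j_0}^2+cL^52^{4lm}e^{-\sqrt L/2}\epsilon^{2\beta}.\end{aligned}$$
The last term is $o(\epsilon^{2\beta})$, and $v_{j_0}\asymp\epsilon^b+\epsilon^{2s/\sigma}$. ∎

## 4. Sharp Adaptive Estimation of $\int(D^lf)^2$

In the absence of boundary effects, the exponent $r$ and the change of regime at $2l+\frac14$ are due to Bickel and Ritov (1988) and Fan (1991). Efromovich and Low (1996) found the logarithmic price of adaptation. For diagonal functionals, Laurent and Massart (2000) and Cai and Low (2006) treated wider scales of spaces, and Klemelä (2006) obtained exact adaptive constants. Cheng (1997) constructed local polynomial estimators of integrated density derivative products in the presence of a boundary.

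For linear functionals, exact adaptive constants go back to Lepski and Spokoiny (1997) and Tsybakov (1998). Our two-point argument is of the kind used there and by Brown and Low (1996). We know of no earlier exact adaptive constant for $Q$ without boundary conditions. The new feature is that the coefficient $\partial_lf$ of the dominant linear functional is itself unknown, and competes with the perturbation for the same norm.

**Definition.** A family of estimators $\tilde Q$ is *$\beta$-regular* if $E_p(\tilde Q-Qp)^2=O(\epsilon^{2\beta-\eta})$ for every polynomial $p$ and every $\eta>0$.

Suppose that an estimator has risk $O(\epsilon^{2b(\sigma)})$, up to logarithms, on all balls with $\sigma_l\le\sigma<\bar\sigma$. Every polynomial lies in such a ball for each $\sigma$, so the estimator is $b(\bar\sigma)$-regular. Thus $\beta=1$ corresponds to adaptation with no upper limit on smoothness.

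Write $\mathcal R(\tilde Q)=\sup_{f\in\mathcal F^\sigma(B)}E_f(\tilde Q-Qf)^2$.

**Theorem 4.1.** *Fix $\beta$ with $b(\sigma_l)<\beta\le1$. The estimator $\hat Q=\sum_{j\le j_1}\hat\rho_j+\hat V$, which uses neither $\sigma$ nor $B$, is $\beta$-regular. For every $B>0$ and every $\sigma>l$ with $b(\sigma)<\beta$, the following hold as $\epsilon\to0$.*

(i) *If $\sigma\ge\sigma_l$, then every $\beta$-regular $\tilde Q$ satisfies*
$$\liminf\frac{\mathcal R(\tilde Q)}{(\epsilon^2L)^b}\ \ge\ \lim\frac{\mathcal R(\hat Q)}{(\epsilon^2L)^b}=\frac{4A^2G^2B^{4-2b}}{(2-b)^{2-b}}\Big(\frac{4(\beta-b)}{b}\Big)^b.\tag{4.1}$$

(ii) *If $l<\sigma<\sigma_l$, then $\mathcal R(\hat Q)=O((\epsilon^2\sqrt L)^r)$, and $\liminf\mathcal R(\tilde Q)/(\epsilon^2\sqrt L)^r>0$ for every $\beta$-regular $\tilde Q$.*

**Proof.** Put $\delta^2=4(\beta-b)\epsilon^2L$.

1°. *Reduction to the boundary bias.* We have $r'=r$ for $s\le1$. For $s\ge1$,
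$$r'=\frac{s+1}{\sigma+1/4}>\frac{s+1/2}{\sigma}=b.$$
In case (i), therefore, $r'\ge b$. Also $s>\frac12$, $2s/\sigma>b$ and $2^m=L^{o(1)}$. Propositions 3.1 and 3.2 give
$$\|\hat Q-Qf\|_{L_2}\le\|\bar V-V\|_{L_2}+o(\delta^b).\tag{4.2}$$
This includes $\sigma=\sigma_l$, where the interior term has the smaller power of $L$. In case (ii), each of $b$, $2s/\sigma$ and $\beta$ exceeds $r$, so (4.2) holds with remainder $O((\epsilon^2\sqrt L)^{r/2})$.

2°. *Inactive levels.* Fix $\eta>0$, and take $a$ and $U_\lambda$ from Theorem 2.1, with
$$\lambda^{2\sigma}=\mu/\delta^2,\qquad\mu=bB^2/(2-b).$$
Then $\lambda\le2^{j_0}$ for small $\epsilon$. Let $M\ge2a$ be a large constant, and choose $i$ with $a/\lambda\le2^{-i}<2a/\lambda$. From here on, $c$ may depend on $\eta$ and $M$.

Suppose that $j\ge\hat\jmath$ and $2^j\le\lambda/M$. Then $m\le j\le i\le j_1$, and level $j$ is inactive. Hence
$$\|\Pi_ig_j\|\le\epsilon\big(1+\gamma\sqrt{2a/M}\big)(\tau_{j_0}+\zeta).$$
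By (3.1) and (3.3),
$$\lambda^\sigma\|g_j\|_{I(a/\lambda)}\le\sqrt\mu\,\big(1+\gamma\sqrt{2a/M}+o(1)\big)\frac{\epsilon(\tau_{j_0}+\zeta)}{\delta}+o(1).\tag{4.3}$$
Moreover $U_\lambda g_j=U_\lambda f-U_\lambda f_j$. By (2.2) and (3.1), $|U_\lambda f_j|$ can be made arbitrarily small, uniformly over these $j$, by taking $M$ large.

In both cases of the theorem, $\epsilon\tau_{j_0}\le c\delta$. Use (2.1) and (4.3) when $2^j\le\lambda/M$, and (3.2) otherwise. With $Z=1+\zeta/\sqrt L$, this gives
$$|\partial_kg_j|\le cZ\min(\delta^b,2^{-j\sigma b}),\qquad j\ge\hat\jmath.\tag{4.4}$$
The same bound holds for $|\partial_kh_{j+1}|$, because $h_{j+1}=g_j-g_{j+1}$. Summing with the help of (3.2),
$$|V-V_j|\le cZL^{3/2}\delta^{\min(b,2s/\sigma)},\qquad j\ge\hat\jmath.$$
In case (ii), the right side is $o(\epsilon^r)$ in $L_2$. This proves the upper bound in (ii).

3°. *The sharp upper bound.* In case (i), $v_{j_0}\asymp\epsilon^b$, so $\epsilon\tau_{j_0}/\delta\to1$. Since $\hat\jmath\ge m$, (3.2) and (4.4) show that for $j\ge\hat\jmath$,
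$$|V-V_j-2\,\partial_lf\cdot\partial_kg_j|\le2\sum_{q\ge j}|\partial_lg_q|\,|\partial_kh_{q+1}|\le cZ2^{-m(s-1/2)}\delta^b.$$
The right side is $o(\delta^b)$ in $L_2$. It remains to bound $2|\partial_lf|\,|\partial_kg_j|$, which we do in three ranges of $j\ge\hat\jmath$.

First let $2^j\le\lambda/M$. For $M$ large and then $\epsilon$ small, (2.1) and (4.3) give
$$|\partial_kg_j|\le(A+\eta)\delta^b\mu^{-b/2}\big\{(\mu+|U_\lambda f|^2)^{1/2}+\eta+c\zeta/\sqrt L\big\}.$$
By (2.3),
$$2G^{-1}|\partial_lf|(\mu+|U_\lambda f|^2)^{1/2}\le G^{-2}|\partial_lf|^2+|U_\lambda f|^2+\mu\le B^2+\mu+o(1).$$
Consequently,
$$2|\partial_lf|\,|\partial_kg_j|\le(A+\eta)G\delta^b\mu^{-b/2}\big\{B^2+\mu+2B\eta+o(1)+c\zeta/\sqrt L\big\}.\tag{4.5}$$

Next let $2^j\ge M\lambda$. By (3.2), the left side of (4.5) is at most $c_0M^{-\sigma b}\delta^b$, with $c_0$ free of $M$. So (4.5) again holds if $M$ is large.

At most $2\log_2M+1$ levels remain. By (4.4), their contribution to the average over $m$ levels is at most $cZ\delta^b/m$.

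Now use (3.4) and (4.2), and let $\epsilon\to0$ and then $\eta\to0$:
$$\limsup\frac{\mathcal R(\hat Q)}{\delta^{2b}}\le A^2G^2\mu^{-b}(B^2+\mu)^2=\frac{4A^2G^2B^{4-2b}}{b^b(2-b)^{2-b}}.\tag{4.6}$$
This is the upper bound in (4.1). Applying it with $b(\sigma)$ arbitrarily close to $\beta$ shows that $\hat Q$ is $\beta$-regular.

4°. *The sharp lower bound.* Put $\nu=1-b$ and $e=\nu B^2/(1+\nu)$, and fix a small $\eta>0$. Polynomials are dense in $H^\sigma[0,1]$, so there is a polynomial $p$ with
$$\|p\|_\sigma^2<B^2-e,\qquad|\partial_lp|\ge(1-\eta)G\sqrt{B^2-e}.$$
Write $(q_0,q_1)=\partial_lp/|\partial_lp|$.

By (2.4), there is $H\in C_c^\infty(\mathbb R)$ with $(-1)^kD^kH(0)\ge(1-\eta)A$ and $x+y\le1$, where $x=\int_0^\infty H^2$ and $y=\||D|^\sigma H\|^2$. The weighted arithmetic–geometric mean inequality gives $x^by^\nu\le b^b\nu^\nu$. Define
$$h(t)=\alpha\{q_0H(\lambda t)+q_1H(\lambda(1-t))\},$$
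where now $\alpha,\lambda>0$ solve
$$\alpha^2\lambda^{-1}x=(1-\eta)^2\delta^2,\qquad\alpha^2\lambda^{2\sigma-1}y=e.$$

Then $\lambda\to\infty$, and eventually $\int_0^1h^2=(1-\eta)^2\delta^2$. Also $\||D|^\sigma h\|^2\to e$, and $|D|^\sigma h\to0$ weakly in $L^2(\mathbb R)$. Adding $h$ to a fixed, nearly optimal extension of $p$ shows that $p+h\in\mathcal F^\sigma(B)$ for small $\epsilon$.

The vector $\partial_kh$ is a positive multiple of $\partial_lp$, with
$$|\partial_kh|=\alpha\lambda^k|D^kH(0)|\ge(1-\eta)^{1+b}A\,\delta^be^{\nu/2}(b^b\nu^\nu)^{-1/2}.$$
In (1.1), $Qh\ge0$ and the integral is $O(\alpha\lambda^{k-1})=o(\delta^b)$. Hence $\Delta=Q(p+h)-Qp$ satisfies
$$\liminf\frac{\Delta^2}{\delta^{2b}}\ge(1-\eta)^6\,\frac{4A^2G^2(B^2-e)e^\nu}{b^b\nu^\nu}=(1-\eta)^6\,\frac{4A^2G^2B^{4-2b}}{b^b(2-b)^{2-b}}.$$

Let $\tilde Q$ be $\beta$-regular, and let $\mathcal A=\{|\tilde Q-Qp|>\eta\Delta\}$. Chebyshev's inequality gives $P_p(\mathcal A)\le\epsilon^{2(\beta-b)-o(1)}$. The upper standard normal quantile at this last level is $(1+o(1))\delta/\epsilon$, whereas the standardized distance between $p$ and $p+h$ is $(1-\eta)\delta/\epsilon$. By the Neyman–Pearson lemma, $P_{p+h}(\mathcal A)\to0$. Thus
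$$\mathcal R(\tilde Q)\ge(1-o(1))(1-\eta)^2\Delta^2.$$
Letting $\eta\to0$ matches (4.6) and completes (i).

5°. *The lower bound in* (ii). This is the argument of Efromovich and Low (1996), transferred to white noise. Take $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$, and an integer $d\asymp(\epsilon^2\sqrt L)^{-1/(2\sigma+1/2)}$. Give independent random signs to the terms of
$$f(t)=\alpha d^{-\sigma}\sum_{i=0}^{d-1}\pm\psi(dt-i).$$
For a small fixed $\alpha>0$, interpolation between integer orders shows that all these functions lie in $\mathcal F^\sigma(B)$. They share a value $Qf=\Delta\asymp(\epsilon^2\sqrt L)^{r/2}$.

The likelihood ratio of the mixture to $P_0$ has second moment
$$\cosh^d(\alpha^2d^{-2\sigma-1}\epsilon^{-2})\le\epsilon^{-c\alpha^4},$$
with $c$ free of $\alpha$. Regularity gives $P_0(|\tilde Q|>\Delta/2)\le\epsilon^{2(\beta-r)-o(1)}$. For small $\alpha$, Cauchy–Schwarz shows that this event has vanishing probability under the mixture. So $\mathcal R(\tilde Q)\ge(1-o(1))\Delta^2/4$. ∎

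**Remarks.** 1. An estimator satisfying the conclusions of Johnstone's Theorem 4.1 on the non-periodic balls would be $1$-regular. Part (i) then contradicts those conclusions at every $\sigma\ge\sigma_l$, and in particular at every integer $\sigma>l$. His adaptive rate survives the removal of periodicity exactly when $l<\sigma<\sigma_l$. For example, $\sigma_1=(7+\sqrt{41})/8\doteq1.675$.

2. For integer $\sigma$, the function attaining $G$ solves $f+(-1)^\sigma D^{2\sigma}f=0$, so $G$ is found by a finite-dimensional calculation. For $l=1$ and $\sigma=2$, with $u=1/\sqrt2$,
$$A^2=\sqrt2,\qquad G^2=\sqrt2\,\frac{\cosh u+\cos u}{\sinh u-\sin u}\doteq24.24.$$
With $\beta=1$, the optimal risk is then approximately $128.7\,B^{5/2}(\epsilon^2L)^{3/4}$ as $\epsilon\to0$.

3. The logarithm in (4.1) is a cost of adaptation. If $\sigma>\sigma_l$ is known, replace $\hat V$ by $\hat V_{j_0}$. Then (3.2), (3.5) and Proposition 3.1 give risk $O(\epsilon^{2b})$.

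4. The least favorable functions in 4° spend a fraction $1/(2-b)$ of their squared norm on a smooth part with large $|\partial_lf|$. The rest goes into boundary layers that lie just below the detection threshold.

5. In the short range $l<\sigma<\sigma_l$ we have determined the rate but not the constant. The limits in Theorem 4.1 are for fixed $\sigma$ and $B$, and no uniformity in these parameters is claimed.

## Appendix

**Properties of (1.2).** The norm (1.2) is clearly bounded by a multiple of the usual norm of $H^\sigma[0,1]$. The usual norm is equivalent to $\|f\|$ plus the top-order seminorm on $[0,1]$. This seminorm is $\|D^\sigma f\|$ for integer $\sigma$, and the Slobodeckij seminorm of $D^{\lfloor\sigma\rfloor}f$ otherwise. It is at most the same seminorm of any extension $H$ on $\mathbb R$, which is a multiple of $\||D|^\sigma H\|$. This proves the equivalence.

For integer $\sigma$, continue $f$ beyond each endpoint by its Taylor polynomial of degree $\sigma-1$, and apply a smooth cutoff at scale $T$. This adds $O(1/T)$ to $\int(D^\sigma f)^2$. So the infimum in (1.2) equals $\int_0^1(D^\sigma f)^2$.

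**Proof of (3.3).** For $\sigma>1$, the equivalence gives $\|Dg\|\le c\|g\|_\sigma$. Apply this to $g(ht)$ and $g(1-ht)$, with $h=2^{-i}$, and rescale the extensions in (1.2). The result is
$$h\|Dg\|_{I(h)}\le c\big(\|g\|_{I(h)}+h^\sigma\|g\|_\sigma\big).$$
Poincaré's inequality on each bin gives $\|g\|_{I(h)}\le\|\Pi_ig\|+(h/n)\|Dg\|_{I(h)}$. Combining the two bounds and rearranging yields (3.3).

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50**, 381-393.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34**, 2298-2325.

Cheng, M.-Y. (1997). Boundary aware estimators of integrated density derivative products. *J. Roy. Statist. Soc. Ser. B* **59**, 191-203.

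Efromovich, S. and Low, M. (1996). On Bickel and Ritov's conjecture about adaptive estimation of the integral of the square of density derivative. *Ann. Statist.* **24**, 682-686.

Fan, J. (1991). On the estimation of quadratic functionals. *Ann. Statist.* **19**, 1273-1294.

Garnett, J. B. (1981). *Bounded Analytic Functions.* Academic Press, New York.

Johnstone, I. (2001). Thresholding for weighted $\chi^2$. *Statist. Sinica* **11**, 691-704.

Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funct. Anal. Appl.* **38**, 184-191.

Klemelä, J. (2006). Sharp adaptive estimation of quadratic functionals. *Probab. Theory Related Fields* **134**, 539-564.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302-1338.

Lax, P. D. (1959). Translation invariant spaces. *Acta Math.* **101**, 163-178.

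Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512-2546.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26**, 2420-2469.

Yovits, M. C. and Jackson, J. L. (1955). Linear filter optimization with game theory considerations. *IRE National Convention Record*, Part 4, 193-199.
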